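# Linear Programs Approximate Graph-Specific Conditional Common Entropy: Nearly Complete Instrument Tests and Nearly Sharp Causal Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An upper bound on the entropy of the unobserved confounder can refute an instrumental variable (IV) and tighten bounds on causal effects. The resulting model is non-convex, and existing methods rely on local search or on necessary conditions. We show that, for finite variables, an explicit linear program determines the minimum confounder entropy to within $3\log(1/\epsilon)+11$ bits, if the distribution may be perturbed by $\epsilon$ in total variation. We then remove the additive loss. For a fixed number of treatment values and a fixed $\epsilon$, a polynomial-time algorithm accepts every distribution generated by an IV model within the entropy budget and rejects every distribution that is $\epsilon$-far from all such models. It also returns valid causal bounds that are sharp up to $\epsilon$ in both fit and effect. The exponent of the running time does not depend on the budget or on the cardinalities of the instrument and the outcome.

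## 1. Introduction

An instrument $Z$ must be independent of the unobserved confounder $U$, and it must affect the outcome $Y$ only through the treatment $X$. These assumptions have limited testable implications (Pearl, 1995), and they only bound the causal effect. When $U$ is unrestricted, one linear program extracts all the information in the data: its feasibility is a complete test, and its optimal values are the sharp bounds (Balke & Pearl, 1997).

Jiang & Kocaoglu (2024) added the assumption $H(U)\le\theta$. They defined the graph-specific conditional common entropy $\mathrm{CCE}_{\mathcal{IV}}$, the least entropy of a confounder that explains the data in the IV graph, and proposed rejecting the instrument when it exceeds $\theta$. Rejection needs a lower bound on this minimum, which their local search does not certify. Their causal bounds relax the entropy constraint to mutual information constraints, and come with no guarantee of sharpness.

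This paper asks whether all the information in the weak confounding assumption can be extracted efficiently, as it can in the classical model. Direct search is not enough, because the confounder can have more than $2^\theta$ states, each with high-dimensional mechanisms. We show that the answer is yes, up to any fixed tolerance, when the number of treatment values is fixed.

Two observations drive the result. First, the constraint on $H(U)$ is almost equivalent to a linear constraint on how concentrated the distribution within a latent state may be. Second, a treatment with few values can depend appreciably on only a few conditionally independent copies of the outcome. A short list of such copies can therefore stand in for the confounder.

The contributions, all for finite observed variables, are as follows:

- We give a linear program that is a certified lower bound on $\mathrm{CCE}_{\mathcal{IV}}$. It is attained to within $3\log(1/\epsilon)+11$ bits by an IV model that is $\epsilon$-close to the data (Theorem 3.4). For distributions inside the IV model by a constant margin, a related linear formula approximates the unperturbed $\mathrm{CCE}_{\mathcal{IV}}$ with doubly logarithmic error (Theorem 3.2).
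- For fixed $|X|$ and $\epsilon$, we give a polynomial-time algorithm whose test is complete up to $\epsilon$ and whose bounds are sharp up to $\epsilon$, with no increase of the entropy budget (Theorem 4.1).
- We relate $\mathrm{CCE}_{\mathcal{IV}}$ to a rate–distortion function of the observed distribution (Theorem 3.5). We also show that the linear program can certify exponentially more confounding than the ordinary conditional common entropy (Proposition 6.1).

## 2. Backgrounds

**Notations** The observed variables have cardinalities $|X|=n$, $|Y|=m$ and $|Z|=l$, each at least two, and $N=nml$. We write $\omega=(z,x,y)$ and denote the observed distribution by $P$. Values of $Z$ with probability zero are ignored. Logarithms written $\log$ are in base two. The total variation distance is
$$d(P,Q)=\tfrac12\|P-Q\|_1=1-\sum_\omega\min\{P(\omega),Q(\omega)\}.$$

**IV Models** An IV model $M$ consists of a distribution $\pi$ of a discrete confounder $U$, treatment mechanisms $a_u(x|z)$, and outcome mechanisms $b_u(y|x)$. It generates
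$$Q_M=\sum_u\pi_uQ_u,\qquad Q_u(z,x,y)=P(z)\,a_u(x|z)\,b_u(y|x).$$
Its *misfit* is $\Delta(M)=d(P,Q_M)$.

**Conditional Common Entropy** The quantity $\mathrm{CCE}(Z;Y|X)$ is the least entropy of a variable $W$ with $Z\perp\!\!\!\perp Y\mid X,W$. The graph-specific version also requires $W\perp\!\!\!\perp Z$ (Jiang & Kocaoglu, 2024). To allow for sampling error, define
$$\mathrm{CCE}^{\delta}_{\mathcal{IV}}=\min\{H(U):\Delta(M)\le\delta\},$$
with $\min\emptyset=\infty$. Then $\mathrm{CCE}_{\mathcal{IV}}=\mathrm{CCE}^0_{\mathcal{IV}}$.

**Assumption 2.1** (Weak confounding). $H(U)\le\theta$ for a given $\theta\ge0$.

**Partial Identification of Causal Effect** We consider linear queries
$$\tau(M)=\sum_x\mathbb E\,f(x,Y_x)=\sum_{u,x,y}\pi_u\,b_u(y|x)f(x,y),\qquad \sum_x\max_y|f(x,y)|\le1 .$$
These include $P(y|do(x))$ and the average causal effect on an outcome in $[0,1]$. Let
$$\mathcal S_{\theta,\delta}=\{\tau(M):H(U)\le\theta,\ \Delta(M)\le\delta\}.$$
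The sharp identified set is $\mathcal S_{\theta,0}$. It is empty exactly when the instrument is refuted under Assumption 2.1. The sets $\mathcal S_{\theta,\delta}$ are compact and decrease to $\mathcal S_{\theta,0}$ as $\delta\downarrow0$ (Appendix A).

## 3. Linearizing Conditional Common Entropy

### 3.1. Definition and Properties

If $M$ generates $P$, then $\pi_uQ_u\le P$. Hence $\log(1/\pi_u)\ge\log\max_\omega Q_u(\omega)/P(\omega)$. The right side depends on the mechanisms of the state $u$ and not on its weight.

**Definition 3.1.** Let
$$\Lambda=\inf\ \sum_u\pi_u\log\max_{\omega:P(\omega)>0}\frac{Q_u(\omega)}{P(\omega)},$$
where the infimum is over IV models with finitely many states that generate $P$.

Both the objective and the constraint are linear in the mixing distribution over mechanisms.

Say that $P$ has *margin* $\kappa\in(0,1]$ if every distribution $P'$ with the same marginal of $Z$ and with $|P'-P|\le\kappa P$ entrywise is generated by an IV model. Every distribution in the interior of the IV model has a positive margin.

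**Theorem 3.2.** *We always have $\Lambda\le\mathrm{CCE}_{\mathcal{IV}}$. If $P$ has margin $\kappa$, then*
$$\mathrm{CCE}_{\mathcal{IV}}\le\Lambda+4\log\log N+2\log(1/\kappa)+O(1),$$
*where the $O(1)$ term is an absolute constant.*

The program defining $\Lambda$ has infinitely many variables. We next construct a finite one.

### 3.2. The Cloned Program

A *clone* is a vector $\mathbf Y=(Y_x)_x$ of potential outcomes. The unknown of the program is a joint distribution of the treatment, $s$ clones, and a level $J$ that represents $\log(1/\pi_U)$.

**Definition 3.3** (Cloned program). Fix an integer $s\ge1$ and a tolerance $\delta\ge0$, and let $j_*=\lceil\log N\rceil$. For each $z$, let $q(j,\mathbf y^1,\dots,\mathbf y^s,x|z)$ be a probability distribution, where $j\in\{0,\dots,j_*\}$.

Draw $Z$ from its observed marginal and $(J,\mathbf Y^1,\dots,\mathbf Y^s,X)$ from $q(\cdot|Z)$. Draw an independent uniform index $V\in\{1,\dots,s\}$. Define the *history* $T=(J,V,\mathbf Y^1,\dots,\mathbf Y^{V-1})$. The quantities
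$$q(t)=\Pr(T=t),\qquad q(t,z,x,y)=\Pr(T=t,\ Z=z,\ X=x,\ Y^V_x=y)$$
are linear in $q$. With additional variables $r(t,\omega)$, the constraints are:

- **(C1)** The marginal of $(J,\mathbf Y^1,\dots,\mathbf Y^s)$ under $q(\cdot|z)$ does not depend on $z$.
- **(C2)** $0\le r(t,\omega)\le q(t,\omega)$.
- **(C3)** $r(t,\omega)\le2^{j+1}q(t)P(\omega)$ whenever the level $j$ of $t$ is less than $j_*$.
- **(C4)** $\sum_tr(t,\omega)\le P(\omega)$ for all $\omega$, and $\sum_{t,\omega}r(t,\omega)\ge1-\delta$.

A feasible point has *cost* $\mathbb E J$ and *effect* $\tau(q)=\mathbb E\sum_xf(x,Y_x^V)$. Let $\Lambda_{s,\delta}$ be the minimum cost.

This is a linear program with $O(nl\,m^{ns}\log N)$ variables. The variable $r$ is the part of the distribution that is matched to the data. For $s=1$ and $\delta=0$, with no bound on the cost, the program is equivalent to that of Balke and Pearl.

**Theorem 3.4.** *Let $\epsilon\in(0,1)$.*

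*(a) For every $s$, each IV model with $\Delta(M)\le\delta$ gives a feasible point with $\mathbb EJ\le H(U)$ and $\tau(q)=\tau(M)$.*

*(b) If $s\ge13\,\epsilon^{-2}\ln n$, each feasible point gives an IV model with*
$$H(U)\le\mathbb EJ+3\log(1/\epsilon)+11,\qquad\Delta(M)\le\delta+\epsilon,\qquad|\tau(M)-\tau(q)|\le\epsilon .$$

*In particular, for such $s$,*
$$\mathrm{CCE}_{\mathcal{IV}}^{\delta+\epsilon}-3\log(1/\epsilon)-11\ \le\ \Lambda_{s,\delta}\ \le\ \mathrm{CCE}_{\mathcal{IV}}^{\delta}.$$

Neither the number of clones nor the additive loss depends on $|Z|$, $|Y|$, or the entropy being approximated.

### 3.3. A Rate–Distortion Approximation

A coarser approximation needs only a convex program with at most $nm^2$ variables. Let $\rho_{x,y}=P(Z|x,y)$, and define
$$\mathrm{RD}(\epsilon)=\min\{I(Y;Y'|X):\ \mathbb E\,d(\rho_{X,Y},\rho_{X,Y'})\le\epsilon\}.$$
The minimum is over channels from $(X,Y)$ to an outcome value $Y'$ with $P(X,Y')>0$. Thus $\mathrm{RD}$ measures how much of the outcome must be kept to preserve what it says about the instrument.

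**Theorem 3.5.** *(a) For every integer $k\ge1$,*
$$\mathrm{CCE}_{\mathcal{IV}}\ge\tfrac1k\,\mathrm{RD}\big(\sqrt{(n-1)/k}\big).$$

*(b) Let $M$ be any IV model that generates $P$, and let $\epsilon\in(0,\frac12)$. There is an IV model $M'$ with $\Delta(M')\le10\epsilon$, $|\tau(M')-\tau(M)|\le3\epsilon$, and*
$$H(U')\le2\,\mathrm{RD}(\epsilon)/\epsilon+O(\log(n/\epsilon)).$$

Taking $k=\lceil n/\epsilon^2\rceil$ shows which budgets are informative. Below $\mathrm{CCE}_{\mathcal{IV}}$, the model is refuted. At a budget of order $n\epsilon^{-3}(1+\mathrm{CCE}_{\mathcal{IV}})$, every effect allowed by the unrestricted IV model is attained up to $O(\epsilon)$ in fit and effect.

## 4. Application to Partial Identification and IV Testing

### 4.1. Bounding Causal Effect under Weak Confounding

The main result removes the additive loss in Theorem 3.4.

**Theorem 4.1.** *There is a deterministic algorithm that takes rational $P$, $f$, $\theta$, $\delta$ and $\epsilon\in(0,1)$, and returns a finite union of intervals $\widehat{\mathcal S}$, possibly empty, such that*
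$$\mathcal S_{\theta,\delta}\ \subseteq\ \widehat{\mathcal S}\ \subseteq\ \mathcal S_{\theta,\delta+\epsilon}+[-\epsilon,\epsilon].$$
*For input length $L$, its running time is $F(n,\epsilon)\,L^{O(1)}\,m^{O(n\log n/\epsilon^2)}$, where $F$ depends only on $n$ and $\epsilon$. This is polynomial for fixed $n$ and $\epsilon$, uniformly in $\theta$.*

The first inclusion says that the reported bounds are valid. The second says that each reported value is within $\epsilon$ of the effect in a model that meets the same entropy budget and has at most $\epsilon$ more misfit.

For a large budget, the algorithm uses the cloned program, and the additive loss is absorbed by moving a small amount of latent mass. For a small budget, it constructs a short list of treatment mechanisms and solves a linear program in the outcome mechanisms for each.

### 4.2. Instrumental Variable Verification

The test rejects the instrument when $\widehat{\mathcal S}$ is empty. It can be applied directly to a sample.

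**Corollary 4.2.** *Let $\hat P$ be the empirical distribution of $k$ independent samples from $P$. For $\alpha\in(0,1)$, take a rational*
$$\gamma\ge\tfrac12\sqrt{N/k}+\sqrt{\ln(1/\alpha)/(2k)},$$
*and run the algorithm on $\hat P$ with $\delta=2\gamma$. With probability at least $1-\alpha$, the sets defined by $P$ satisfy*
$$\mathcal S_{\theta,0}\subseteq\widehat{\mathcal S}\subseteq\mathcal S_{\theta,4\gamma+\epsilon}+[-\epsilon,\epsilon].$$
*Hence the test has level $\alpha$. It has power at least $1-\alpha$ against every $P$ for which all IV models with $H(U)\le\theta$ have misfit greater than $4\gamma+\epsilon$.*

Acceptance certifies approximate compatibility with the model. It cannot exclude an invalid instrument that generates the same distribution as a valid one.

## 5. Related Work

**Instrumental Variable Verification** Pearl (1995), Balke & Pearl (1997) and Bonet (2001) studied the unrestricted discrete IV model. Boushehrian et al. (2026) show that a complete list of its inequalities can be exponentially long. Zjawin et al. (2021) derive constraints from the cardinality of a latent variable. Finkelstein et al. (2021) bound its entropy by conditional mutual information, and Jiang & Kocaoglu (2024) improve this bound to $\mathrm{CCE}(Z;Y|X)$ and to $\mathrm{CCE}_{\mathcal{IV}}$. We know of no earlier efficient approximation guarantee for $\mathrm{CCE}_{\mathcal{IV}}$.

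**Bounding the Causal Effect** Jiang et al. (2023) introduced entropy-constrained bounds without an instrument. Jung & Kang (2026) and Breunig (2026) use other information constraints. Olivas-Martinez & Tchetgen Tchetgen (2026) study sharp IV bounds under the marginal sensitivity model, which restricts confounding in a different way.

**Common Entropy** The quantity is due to Kumar et al. (2014), and Kocaoglu et al. (2020) proposed a local search for it. Li (2021) approximates the related minimum entropy coupling within two bits. Sampling latent states is the classical argument of Wyner (1975) and Newman (1991). Theorem 3.2 adapts ideas that relate approximate nonnegative rank to a linear program (Kol et al., 2014) and exact common information to Rényi divergence of order infinity (Yu & Tan, 2020). The gap in Section 6 reflects the known tradeoff between communication and shared randomness (Harsha et al., 2010; Cuff, 2013).

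**Proof Techniques** Cloning variables is the idea of inflation (Wolfe et al., 2019). The chain rule argument in Appendix C is due to Raghavendra & Tan (2012) and Brandão & Harrow (2013). What is added here is constraint (C3), which is linear, survives conditioning on a history, and captures the entropy budget. Theorem 3.5 uses Maurey's sampling argument (Pisier, 1981), and $\mathrm{RD}$ is a total variation analogue of the information bottleneck (Tishby et al., 1999). The small-budget algorithm uses exhaustive sampling (Arora et al., 1995).

## 6. Example

Let $l$ be even. Let $Z$ be uniform on $\{1,\dots,l\}$, and let $Y$ be an independent uniform subset of size $l/2$. Let $X$ be the indicator of $Z\in Y$, flipped with probability $1/4$. This distribution is strictly positive, and it is generated by an IV model with $U=Y$.

Taking $W=Z$ gives $\mathrm{CCE}(Z;Y|X)\le\log l$. Since $X$ is binary, the constraints $I(Y_x;X|z)\le\theta$ in Theorem 4.2 of Jiang & Kocaoglu (2024) hold automatically once $\theta\ge1$. The entropy actually required is exponentially larger than $\log l$.

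**Proposition 6.1.** *For this distribution, every IV model with $\Delta(M)\le1/64$ satisfies*
$$H(U)\ge\frac{0.17\,l-\log(l+1)-2}{256}.$$
*Consequently, $\Lambda_{s,0}=\Omega(l)$ for a constant number $s$ of clones.*

## 7. Discussion

Up to a small perturbation and an additive loss that does not grow with dimension, weak confounding in the IV graph is a linear constraint. This makes its testable implications and its identifying power accessible in polynomial time, for a fixed number of treatments and a fixed tolerance.

The results have limits. Theorem 4.1 does not compute the exact value of $\mathrm{CCE}_{\mathcal{IV}}$ or the exact identified set. Its exponent grows with $|X|$ and $1/\epsilon$, and the factor $F$ is very large, so it is a complexity guarantee and not a practical implementation. The cloned program with small $s$ and the bound in Theorem 3.5(a) are cheaper, and both give valid rejections. Covariates and a separate budget for a direct effect of the instrument are not treated.

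## A. Elementary Facts

**(F1)** Moving total mass $\lambda$ between latent states changes $Q_M$ by at most $\lambda$ in total variation. It changes $\tau$ by at most $2\lambda$, since the effect within each state lies in $[-1,1]$.

**(F2)** *Diluting by $\lambda$* means replacing $\pi$ by $(1-\lambda)\pi+\lambda\mathbf 1_{u}$ for some state $u$. The new entropy is at most $(1-\lambda)H(\pi)+1$.

**(F3)** Moving positive mass from other states to a heaviest state strictly lowers a finite entropy.

**(F4)** If $J$ takes values in $\{0,1,\dots\}$ and $\eta\in(0,1]$, then $H(J)\le\eta\,\mathbb EJ+\log(2/\eta)$. To see this, bound $H(J)$ by the cross-entropy with $(1-2^{-\eta})2^{-\eta j}$, and use $1-2^{-\eta}\ge\eta/2$.

For finitely many fixed mechanisms, the weights that give a specified $(Q_M,\tau)$ form a polytope. Entropy is concave, so it is minimized at a vertex, which has at most $N+1$ nonzero weights. The pairs $(Q_M,\tau)$ attainable by finite models with $H(U)\le\theta$ therefore form a compact set. By (F1) and (F3), countable confounders add no further pairs. This proves the claims about $\mathcal S_{\theta,\delta}$ in Section 2. Omitting $\tau$ from the argument shows that a distribution generated by an IV model has a minimum entropy model with at most $N$ states.

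## B. Proof of Theorem 3.2

The lower bound follows by averaging $\log(1/\pi_u)\ge\log\max_\omega Q_u/P$ in a minimum entropy model.

For the upper bound, take a finite model whose objective is at most $\Lambda+1$. Put $J=\lceil\log\max_\omega Q_U/P\rceil\ge0$ and $p_j=\Pr(J=j)$. Then $\mathbb EJ\le\Lambda+2\le\log N+2$. Set
$$\lambda=1/\log N,\qquad\gamma=\kappa\lambda,\qquad C=\lceil3\gamma^{-2}\ln(4N)\rceil .$$

For each $j$ with $p_j>0$, draw $2^jC$ independent states from the distribution of $U$ given $J=j$. Give each the weight $p_j/(2^jC)$, and let $\tilde Q$ be the resulting mixture.

If $P(\omega)>0$, then $\tilde Q(\omega)/P(\omega)$ is a sum of independent terms in $[0,1/C]$ with total mean one. By the Chernoff bound, it deviates from one by more than $\gamma$ with probability at most $2e^{-C\gamma^2/3}\le1/(2N)$. If $P(\omega)=0$, then $\tilde Q(\omega)=0$. So some draw has $|\tilde Q-P|\le\gamma P$ everywhere.

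Define $P'=P+\frac{1-\lambda}{\lambda}(P-\tilde Q)$. It has the same marginal of $Z$ as $P$, and $|P'-P|\le\kappa P$. By the margin assumption and Appendix A, it is generated by an IV model with at most $N$ states.

Since $P=(1-\lambda)\tilde Q+\lambda P'$, mixing the two models generates $P$ exactly. The entropy of the mixture is at most
$$1+H(J)+\mathbb EJ+\log C+\lambda\log N .$$
By (F4) with $\eta=\lambda$, we have $H(J)\le\log\log N+O(1)$. Also $\log C\le3\log\log N+2\log(1/\kappa)+O(1)$. This gives the bound. ∎

## C. Proof of Theorem 3.4

**Part (a).** Write $Q=Q_M$, and set $J=\min\{\lfloor\log(1/\pi_U)\rfloor,j_*\}$. Given $U$, draw all $Y^i_x\sim b_U(\cdot|x)$ and $X\sim a_U(\cdot|Z)$ independently. Then (C1) holds, $\mathbb EJ\le H(U)$, and $\tau(q)=\tau(M)$.

The history is independent of $(Z,X,\mathbf Y^V)$ given $U$, so
$$q(t,\omega)=\sum_u\Pr(T=t,U=u)\,Q_u(\omega).$$
Set $r(t,\omega)=q(t,\omega)\min\{1,P(\omega)/Q(\omega)\}$, with $r=0$ where $Q=0$. Then (C2) holds. Also $\sum_tr(t,\cdot)=\min\{P,Q\}$, which gives (C4).

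A state at level $j<j_*$ has $Q_u\le Q/\pi_u\le2^{j+1}Q$. Hence $q(t,\omega)\le2^{j+1}q(t)Q(\omega)$ for histories at that level, which gives (C3).

**Part (b).** Let $\eta=\epsilon/5$. For each history with $q(t)>0$, define
$$a_t(x|z)=\Pr(X=x|Z=z,T=t),\qquad b_t(y|x)=\Pr(Y^V_x=y|T=t).$$
Let $Q_t$ and $\tau_t$ be the distribution and effect of a latent state with these mechanisms. Then $\mathbb E\tau_T=\tau(q)$. Also put $G_t=q(t,\cdot)/q(t)$ and $R_t=r(t,\cdot)/q(t)$.

*Step 1: the history almost separates treatment and outcome.* In nats, the chain rule gives
$$I(X;\mathbf Y^V|Z,T)=\frac1s\sum_{i=1}^sI(X;\mathbf Y^i|Z,J,\mathbf Y^1,\dots,\mathbf Y^{i-1})\le\frac{\ln n}{s}.$$
Consider the joint distribution of $(X,\mathbf Y^V)$ given $(Z,T)$. By the inequalities of Pinsker and Jensen, its expected distance from the product of its marginals is at most $\sqrt{\ln n/(2s)}\le\eta$.

By (C1), $Z$ is independent of $(T,\mathbf Y^V)$. So given $T=t$, the map $(z,x,\mathbf y)\mapsto(z,x,y_x)$ sends the joint distribution to $G_t$ and the conditional product to $Q_t$. Therefore
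$$\mathbb E\,d(G_T,Q_T)\le\eta.\tag{1}$$

*Step 2: few histories suffice.* Let $p_j=\Pr(J=j)$ and $k_j=\lceil2^{j+1}/\eta^2\rceil$. For each $j$ with $p_j>0$, draw $k_j$ independent histories from the distribution of $T$ given $J=j$. Treat each draw as a latent state of weight $p_j/k_j$. Let $\tilde Q,\tilde G,\tilde R,\tilde\tau$ be the weighted averages over these states, and let $\bar R=\sum_tr(t,\cdot)$, which is the mean of $\tilde R$.

Take $\nu=P$ if $j<j_*$, and take $\nu$ uniform if $j=j_*$. Every history at level $j$ satisfies
$$\sum_{\omega:\nu(\omega)>0}R_t(\omega)^2/\nu(\omega)\le2^{j+1}.$$
For $j<j_*$ this follows from (C3) and $\sum_\omega R_t(\omega)\le1$, and $R_t$ vanishes where $\nu$ does. For $j=j_*$ it follows from $N\le2^{j_*}$.

By Cauchy–Schwarz, the expected $\ell_1$ error of the sample average of $R_t$ at level $j$ is at most $\sqrt{2^{j+1}/k_j}\le\eta$. Thus $\mathbb E\|\tilde R-\bar R\|_1\le\eta$.

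By (1) and convexity, $\mathbb E\,d(\tilde G,\tilde Q)\le\eta$. Since $|\tau_t|\le1$ and $k_j\ge\eta^{-2}$, we also have $\mathbb E|\tilde\tau-\tau(q)|\le\eta$. Fix a draw for which these three errors sum to at most $3\eta$.

Constraints (C2) and (C4) give $\tilde G\ge\tilde R$ and $P\ge\bar R$. Hence
$$d(P,\tilde G)\le1-\sum_\omega\min\{\bar R,\tilde R\}\le\delta+\|\tilde R-\bar R\|_1 .$$
The sampled model therefore has misfit at most $\delta+3\eta$.

*Step 3: the entropy.* Using $k_j\le2^{j+2}/\eta^2$ and (F4), the sampled model has entropy
$$H(J)+\sum_jp_j\log k_j\le(1+\eta)\,\mathbb EJ+3\log(1/\eta)+3 .$$
Dilute by $\eta$. By (F2), the entropy becomes at most
$$\mathbb EJ+3\log(1/\eta)+4\le\mathbb EJ+3\log(1/\epsilon)+11.$$
By (F1), the misfit is at most $\delta+4\eta$ and the effect is within $5\eta=\epsilon$ of $\tau(q)$. ∎

## D. Proof of Theorem 3.5

**Part (a).** If no IV model generates $P$, there is nothing to prove. Otherwise take such a model, and let $\sigma_{x,u}$ be the distribution of $Z$ given $X=x$ and $U=u$. Since $Z\perp\!\!\!\perp Y\mid X,U$, we have $\rho_{x,y}=\mathbb E[\sigma_{x,U}|x,y]$.

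Use the norm $\|\mu\|^2=\sum_z\mu(z)^2/P(z)$, which satisfies $\|\mu\|\ge\|\mu\|_1$. Independence of $Z$ and $U$ gives
$$\mathbb E\|\sigma_{X,U}\|^2=\sum_{u,x}\pi_u\frac{\sum_zP(z)a_u(x|z)^2}{\sum_zP(z)a_u(x|z)}\le n,$$
where terms with zero denominator are omitted.

Draw $W=(U_1,\dots,U_k)$ independently from the distribution of $U$ given $(X,Y)$, and let $\bar\sigma=\frac1k\sum_i\sigma_{X,U_i}$. Since $\|\rho_{x,y}\|\ge1$, the variance formula for a sample mean gives
$$\mathbb E\,d(\rho_{X,Y},\bar\sigma)\le\tfrac12\sqrt{(n-1)/k},\qquad H(W)\le kH(U).\tag{2}$$

Now draw $Y'$ from the distribution of $Y$ given $(X,W)$. Then $(X,W,Y')$ is distributed as $(X,W,Y)$. By the triangle inequality, $\mathbb E\,d(\rho_{X,Y},\rho_{X,Y'})\le\sqrt{(n-1)/k}$. Finally, $I(Y;Y'|X)\le H(W)\le kH(U)$.

**Part (b).** Let $c(y'|x,y)$ be an optimal channel, with output distribution $c(y'|x)$, and write $R=\mathrm{RD}(\epsilon)$. Let $e_{x,y}$ be its mean distortion at $(x,y)$. Let $D_{x,y}$ be the relative entropy of $c(\cdot|x,y)$ with respect to $c(\cdot|x)$.

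The set $\{y':d(\rho_{x,y},\rho_{x,y'})\le2e_{x,y}\}$ has probability at least $1/2$ under $c(\cdot|x,y)$. By data processing, it has probability at least $2^{-2D_{x,y}-2}$ under $c(\cdot|x)$. By Markov's inequality, $D_{X,Y}\le R/\epsilon$ with probability at least $1-\epsilon$.

For each $x$, draw $\lceil2^{2R/\epsilon+2}\ln(1/\epsilon)\rceil$ centers from $c(\cdot|x)$. The expected distance from $\rho_{X,Y}$ to the posterior of the nearest center is at most $2\epsilon+\epsilon+\epsilon$. Fix centers that achieve this bound.

Label $(x,y)$ by its nearest center together with $\lfloor nf(x,y)/\epsilon\rfloor$. Pairs of probability zero get an arbitrary center. The number $K$ of labels per treatment satisfies $\log K\le2R/\epsilon+O(\log(n/\epsilon))$.

Modify $M$ by resampling each outcome from $P(y|x,\text{label})$, using a fixed member of the class when the class has probability zero. This changes $\tau$ by at most $\epsilon$. It replaces each $\rho_{x,y}$ by its average over the class. By convexity and the triangle inequality through the center, the misfit is at most $8\epsilon$.

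Finally, draw $k=\lceil nK/\epsilon^2\rceil$ states from $\pi$ and weight them equally. For each $z$, the generated distribution is determined by a distribution on at most $nK$ pairs of treatment and label. Its expected change in total variation is therefore at most $\frac12\sqrt{nK/k}\le\epsilon/2$. The expected change in $\tau$ is at most $\epsilon$. Some draw has both changes at most $3\epsilon/2$, and its entropy is at most $\log k$. ∎

## E. Proof of Theorem 4.1

Let $\eta=\epsilon/8$ and $\theta_0=\lceil(3\lceil\log(1/\eta)\rceil+12)/\eta\rceil$. Cover $[-1,1]$ by $O(1/\eta)$ closed intervals of length $\eta$ with rational endpoints. We decide whether to keep each interval $A$, and return the union of those kept.

### E.1. Large budget: $\theta\ge\theta_0$

Choose an integer $s\ge13\eta^{-2}\ln n$ with $s=O(\eta^{-2}\log n)$. Keep $A$ if the cloned program has a feasible point with $\mathbb EJ\le\theta$ and $\tau(q)\in A$. By Theorem 3.4(a), every interval that meets $\mathcal S_{\theta,\delta}$ is kept.

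Suppose $A$ is kept. Theorem 3.4(b), applied with accuracy $\eta$, gives a model with entropy at most $\theta+c$, where $c=3\log(1/\eta)+11$. After diluting by $\eta$, its entropy is at most
$$(1-\eta)(\theta+c)+1\le\theta+c+1-\eta\theta_0\le\theta .$$
Its misfit is at most $\delta+2\eta$, and its effect is within $4\eta$ of every point of $A$. The linear programs can be solved within the stated time.

### E.2. Small budget: $\theta<\theta_0$

Suppose that some model has $H(U)\le\theta$, $\Delta(M)\le\delta$ and $\tau(M)\in A$. We construct short lists that contain good replacements for its weights and treatment mechanisms.

*Step 1: the weights.* Let $K=2^{\lceil\theta_0/\eta\rceil}$ and $D=\lceil K/\eta\rceil$. A *grid distribution* has at most $K$ states and weights that are multiples of $1/D$. Move mass to a heaviest state in three stages.

1. Remove all states of weight less than $1/K$. Their total mass is at most $H(U)/\log K\le\eta$.
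2. Round every other remaining weight down to a multiple of $1/D$. This moves at most $\eta$ and gives a grid distribution.
3. If the result is not a point mass, move a further $1/D\le\eta$.

There are finitely many grid distributions. By (F3), the last stage lowers the entropy by at least some $\xi>0$ that depends only on $\epsilon$. By (F1), the new model has misfit at most $\delta+3\eta$ and effect in $A+[-6\eta,6\eta]$.

By evaluating entropies to accuracy $\xi/2$, compute a list $\Pi$ of grid distributions that all have entropy at most $\theta$, and that includes the point masses and every grid distribution of entropy at most $\theta-\xi$. The new model, which we denote by $(\pi,a,b)$, has $\pi\in\Pi$.

*Step 2: the fit as an average.* Let $B=\lceil2n/\eta\rceil$. Let $\mathcal A$ be a finite set of $K$-tuples $\alpha=(\alpha_u)$ of rational distributions on $X$ that approximates every such tuple within $\eta/B$ in each coordinate. Set $k=\lceil B^2|\mathcal A|/\eta^2\rceil$.

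Choose a prime $p$ between $\max\{2nm,k\}$ and twice that number. Choose a distribution $\nu(x,y)\ge P(x,y)/2$ whose entries are positive multiples of $1/p$. This is possible because the numbers $(\lfloor pP(x,y)/2\rfloor+1)/p$ sum to at most one.

Put $\beta_u(x,y)=\pi_ub_u(y|x)/\nu(x,y)$ and
$$\Phi_z(\alpha;\beta)=\mathbb E_{(x,y)\sim\nu}\min\Big\{\frac{P(x,y|z)}{\nu(x,y)},\ \sum_u\alpha_u(x)\beta_u(x,y)\Big\}.$$
For any treatment mechanisms $a'$,
$$1-\Delta(\pi,a',b)=\sum_zP(z)\,\Phi_z(a'(\cdot|z);\beta).\tag{3}$$

Since $\mathbb E_\nu\sum_u\beta_u=n$, the pairs $(x,y)$ with $\sum_u\beta_u>B$ have probability at most $2n/B\le\eta$ under $P$. Define $\beta'$ to be zero on these pairs. Elsewhere, obtain it by rounding each $\beta_u$ down to a multiple of $\eta/K$.

Replacing $\beta$ by $\beta'$ never increases (3), and decreases it by at most $2\eta$. Rounding each $a(\cdot|z)$ into $\mathcal A$ then loses at most another $\eta$, because $\sum_u\beta_u'\le B$.

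*Step 3: the treatment mechanisms.* Partition $\mathbb Z_p$ into blocks of sizes $p\nu(x,y)$. For a uniform seed $(g,h)\in\mathbb Z_p^2$, the blocks containing $g+ih$ for $i=1,\dots,k$ are pairwise independent samples from $\nu$.

Let $\hat\Phi_z(\alpha)$ be the sample average that estimates $\Phi_z(\alpha;\beta')$. Its terms lie in $[0,B]$, so
$$\mathbb E\max_{\alpha\in\mathcal A}|\hat\Phi_z(\alpha)-\Phi_z(\alpha;\beta')|\le B\sqrt{|\mathcal A|/k}\le\eta .$$
For some seed, the average of this maximum over $z\sim P$ is at most $\eta$. For that seed, let $\hat a(\cdot|z)$ be the first maximizer of $\hat\Phi_z$ in $\mathcal A$. This loses at most $2\eta$ relative to the best choices in $\mathcal A$. Together with Steps 1 and 2,
$$\Delta(\pi,\hat a,b)\le\delta+3\eta+3\eta+2\eta=\delta+\epsilon .$$
The effect does not depend on the treatment mechanisms, so it is unchanged.

The mechanism $\hat a$ is determined by $P$, the seed, and the values of $\beta'$ at the $k$ sampled pairs. Enumerating all seeds and all such values gives a list of at most $p^2(BK/\eta+1)^{Kk}$ candidates that contains $\hat a$.

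*Step 4: the decision.* For each $\pi\in\Pi$ and each candidate $\hat a$, test whether some $b$ satisfies
$$\Delta(\pi,\hat a,b)\le\delta+\epsilon,\qquad\tau(\pi,\hat a,b)\in A+[-6\eta,6\eta].$$
This is a linear feasibility problem in $b$, after adding variables for the absolute values. Keep $A$ if any test succeeds.

By Steps 1–3, every interval that meets $\mathcal S_{\theta,\delta}$ is kept. Conversely, a successful test exhibits a model with entropy at most $\theta$ and misfit at most $\delta+\epsilon$, whose effect is within $7\eta$ of every point of $A$. The numbers $K,D,B,|\mathcal A|,k$ depend only on $n$ and $\epsilon$, so this case takes time $F(n,\epsilon)L^{O(1)}$. ∎

## F. Proof of Corollary 4.2

By Cauchy–Schwarz, $\mathbb E\,d(P,\hat P)\le\frac12\sqrt{N/k}$. McDiarmid's inequality then gives $d(P,\hat P)\le\gamma$ with probability at least $1-\alpha$.

On this event, replacing the marginal of $Z$ by its empirical version changes every $Q_M$ by at most $\gamma$. So the misfits of any model with respect to $P$ and $\hat P$ differ by at most $2\gamma$. Both inclusions now follow from Theorem 4.1. The level follows from the first inclusion, and the power from the second. ∎

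## G. Proof of Proposition 6.1

Under $P$, the posterior $\rho_{x,y}$ takes the values $3/(2l)$ and $1/(2l)$, and
$$d(\rho_{x,y},\rho_{x,y'})=|y\triangle y'|/(2l).$$

Take an IV model that generates $Q$ with $d(P,Q)\le1/64$. All expectations and entropies below are under this model. Write $\rho^Q_{x,y}=Q(Z|x,y)$. Then
$$\mathbb E\,d(\rho^Q_{X,Y},\rho_{X,Y})\le d(Q,P)+d(Q_{XY},P_{XY})\le1/32 .$$

Apply (2) to $Q$ with $k=256$. This gives a variable $W$ with $H(W)\le256H(U)$ and a function $\bar\sigma$ of $(X,W)$ with
$$\mathbb E\,d(\rho_{X,Y},\bar\sigma)\le1/32+1/32.$$
Let $\hat Y$ minimize $d(\rho_{X,\hat Y},\bar\sigma)$. By the triangle inequality, $\mathbb E|Y\triangle\hat Y|\le l/4$. Subadditivity and concavity of entropy give $H(Y|\hat Y)\le l\,h_2(1/4)\le0.812\,l$, where $h_2$ is the binary entropy. Hence
$$H(Y)\le1+256H(U)+0.812\,l .$$

The distribution of $Y$ is within $1/64$ of the uniform distribution on $m=\binom l{l/2}\ge2^l/(l+1)$ values. Fano's inequality, applied to an optimal coupling with the uniform distribution, gives $H(Y)\ge\frac{63}{64}\log m-1$. Combining the two bounds proves the inequality.

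The claim about $\Lambda_{s,0}$ follows from Theorem 3.4 with $\delta=0$ and $\epsilon=1/64$. ∎
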